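# Optimal grids for the uniform relative approximation of the spectrum of a differential operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an elliptic operator $\mathcal L$ in dimension $d$ be discretized by $N\times N$ matrices, and consider the largest relative error among all $N$ eigenvalues. Bianchi bounded its limit from below in terms of the spectral symbol, and proposed to make it small by raising the order of the scheme.

We determine the exact asymptotic error, which in general contains a term that the symbol does not detect. We prove that this term vanishes for a class of finite difference schemes on block-Cartesian grids, and we then minimize the error over the grids at fixed stencil. The optimal value depends neither on the domain nor on the coefficients. It is $0$ for central differences of every fixed order when $d=1$, and $0$ for the five-point scheme when $d=2$. For the seven-point scheme when $d=3$ it is exactly $(2^{1/3}-1)/(2^{1/3}+1)$. For $d\ge2$, no central scheme of higher order reaches $0$, whereas an explicit scheme with a stencil of radius two does so in every dimension.

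## 1 Introduction

The model problem of this paper is

$$
\begin{cases}-\operatorname{div}(p\nabla u)+qu=\lambda wu&\text{in }\Omega\subset\mathbb R^d,\\ u=0&\text{on }\partial\Omega,\end{cases}\tag{1.1}
$$

which for $d=1$ is a regular Sturm–Liouville problem. A matrix method replaces the operator $\mathcal L$ in (1.1) by a matrix $\mathcal L^{(n)}$ of size $N=N(n)\to\infty$. Denote their ordered eigenvalues by $\lambda_k$ and $\lambda_k^{(n)}$. We study the maximum relative error

$$
\mathcal E_n:=\max_{1\le k\le N}\left|\frac{\lambda_k^{(n)}}{\lambda_k}-1\right|.
$$

Let $\tilde\omega$ be the monotone rearrangement of the spectral symbol $\omega$ of $\{N^{-2/d}\mathcal L^{(n)}\}_n$. Let $\zeta(x)=\lim_N N^{-2/d}\lambda_{\lceil xN\rceil}$ be the profile given by Weyl's law. The main theorem of Bianchi [3, Theorem 5.1.1] gives, for $d=1$,

$$
\liminf_{n\to\infty}\mathcal E_n\ \ge\ \mathcal E(\omega):=\sup_{0<x<1}\left|\frac{\tilde\omega(x)}{\zeta(x)}-1\right|,\tag{1.2}
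$$

and asserts equality for convergent methods without outliers. A more general version appears in [4]. Thus $\tilde\omega=\zeta$ is necessary for $\mathcal E_n\to0$. In [3, 4] this condition is approached, in one dimension, by adapting the grid to the Liouville transformation and letting the order tend to infinity.

Several later works are related. The optimal spline spaces of [13] give convergence of the whole discrete Laplace spectrum as the degree increases. In [2], sorted eigenvalues are compared uniformly with samples of the symbol, in the sense of the absolute error. The effect of one-dimensional reparametrizations on isogeometric eigenvalues is studied in [12].

The closest result at fixed order comes from inverse problems. Borcea, Druskin and Knizhnerman [5, 6] use staggered grids on which a three-point scheme reproduces the first $N$ eigenvalues of a one-dimensional problem. So the phenomenon studied here is known for the three-point scheme. Tensor products of such grids do not give $\mathcal E_n\to0$, since they reproduce a cube of frequencies, whereas the first $N$ frequencies fill a ball.

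We first replace (1.2) by an exact formula. The equality asserted in [3] needs one more hypothesis, which we verify for a class of schemes in every dimension. Our main result, Theorem 5.2.1, then computes the infimum of $\lim_n\mathcal E_n$ over block-Cartesian grids:

| dimension | scheme | optimal error |
|---|---|---|
| $d=1$ | $(2\eta+1)$-point, any fixed $\eta$ | $0$ |
| $d=2$ | five-point | $0$ |
| $d=3$ | seven-point | $(2^{1/3}-1)/(2^{1/3}+1)=0.1150\ldots$ |
| $d=4$ | nine-point | $3-2\sqrt2=0.1715\ldots$ |
| any $d\ge2$ | radius-two scheme (3.6) | $0$ |

We also show that the error of the central $(2d\eta+1)$-point scheme can be made arbitrarily small exactly when $d=1$ or $(d,\eta)=(2,1)$.

The sections have the following content.

- Section 2 fixes the assumptions on (1.1).
- Section 3 introduces the grids and the schemes, and expresses $\mathcal E(\omega)$ through the distribution of the cell widths.
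- Section 4 shows the mechanism on the Laplacian in the unit square.
- Section 5 proves the exact formula and the optimal values, and extends the constructions to general domains.
- Appendix A contains the convergence analysis of the schemes.

### 1.1 About the notations

Eigenvalues are listed in nondecreasing order, with multiplicity. The letter $C$ denotes positive constants independent of $n$, and $v_d$ is the volume of the unit ball of $\mathbb R^d$. For $a\in[0,\infty)^d$ we set $|a|=\sum_i a_i$. The variable $\theta$ is uniformly distributed on $[0,\pi]^d$ and independent of all other variables, and $s_i=\sin^2(\theta_i/2)$. A *box* is a product of bounded nondegenerate intervals. A *polybox* is the interior of a finite union of closed boxes.

## 2 The model equation

Let $\Omega$ be a bounded open set whose boundary has measure zero. Let $p,q,w\in C(\overline\Omega)$, with $p,w>0$ and $q\ge0$. The operator $\mathcal L$ is associated, in $L^2(\Omega,w\,dx)$, with the form

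$$
\mathfrak a(u)=\int_\Omega \big(p|\nabla u|^2+qu^2\big)\,dx,\qquad u\in H_0^1(\Omega).
$$

Its eigenvalues are positive. They satisfy Weyl's law, which follows from Dirichlet–Neumann bracketing [7, Chapter VI]:

$$
\lambda_k\sim\Big(\frac{k}{C_{\mathcal L}}\Big)^{2/d},\qquad C_{\mathcal L}=\frac{v_d}{(2\pi)^d}\int_\Omega\Big(\frac wp\Big)^{d/2}dx.\tag{2.1}
$$

Hence $\zeta(x)=(x/C_{\mathcal L})^{2/d}$. We denote by $\mu$ the probability measure on $\Omega$ proportional to $(w/p)^{d/2}dx$.

Whenever grids are involved, $\Omega$ is a polybox. This restriction is removed in Subsection 5.3.

## 3 Discretization schemes and spectral symbol

### 3.1 Preliminaries on the spectral symbol

Let $X^{(n)}$ be $N\times N$ matrices with real eigenvalues, and let $\omega$ be a real measurable function on a probability space. As in [9], we write $\{X^{(n)}\}_n\sim_\lambda\omega$, and call $\omega$ the *spectral symbol*, if

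$$
\frac1N\sum_{k=1}^N\varphi\big(\lambda_k(X^{(n)})\big)\to\mathbb E\,\varphi(\omega)\qquad\text{for all }\varphi\in C_c(\mathbb R).
$$

The *monotone rearrangement* is the left-continuous function $\tilde\omega(x)=\inf\{t:\mathbb P(\omega\le t)\ge x\}$, $0<x<1$. The empirical distribution functions converge to that of $\omega$ at its continuity points. Therefore, if $k_n/N\to x\in(0,1)$, then

$$
\tilde\omega(x)\le\liminf_n\lambda_{k_n}(X^{(n)})\le\limsup_n\lambda_{k_n}(X^{(n)})\le\tilde\omega(x+).\tag{3.1}
$$

### 3.2 Finite difference discretization on block-Cartesian grids

**Definition 3.2.1 (Grid field).** A *grid field* $\nu$ consists of a partition of $\Omega$, up to a null set, into finitely many boxes $Q=I_1\times\dots\times I_d$, called *blocks*, together with positive continuous functions $\nu_{Q,i}$ on $\overline{I_i}$. We put $\nu_i(x)=\nu_{Q,i}(x_i)$ for $x\in Q$.

At level $n$, each side $I_i$ of each block is cut into $\lceil n\int_{I_i}\nu_{Q,i}\rceil$ intervals on which $\nu_{Q,i}$ has equal integrals. Products of these intervals are the *cells*.

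The grids of adjacent blocks need not match. For $d=1$ and one block, we get the images of uniform grids under $C^1$-diffeomorphisms, as in [3].

A cell $K$ has centre $x_K$ and widths $h_{K,i}$, and $N$ is the number of cells. Uniformly in $K$,

$$
h_{K,i}\sim\frac1{n\nu_i(x_K)},\qquad N\sim V_\nu n^d,\qquad V_\nu:=\int_\Omega\prod_i\nu_i\,dx.
$$

We start from the usual cell-centred two-point flux scheme [8]. Let $p_K,q_K,w_K$ be the values of the coefficients at $x_K$. For a portion $\sigma$ of a face of $K$ normal to the $i$-th axis, set $r_{K,\sigma}=h_{K,i}/(2p_K)$, and let $|\sigma|$ be its $(d-1)$-dimensional measure. Define

$$
\mathfrak a_n(u)=\sum_{\sigma=\partial K\cap\partial K'}\frac{|\sigma|(u_K-u_{K'})^2}{r_{K,\sigma}+r_{K',\sigma}}+\sum_{\sigma\subset\partial K\cap\partial\Omega}\frac{|\sigma|u_K^2}{r_{K,\sigma}}+\sum_K|K|q_Ku_K^2 .
$$

The first sum runs over unordered pairs of *neighbours*, that is, distinct cells with $|\partial K\cap\partial K'|>0$. The second runs over the intersections of cell faces with $\partial\Omega$.

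Let $A$ be the positive definite operator of $\mathfrak a_n$ in the inner product $\sum_K|K|w_Ku_Kv_K$. Inside each block it is the $(2d+1)$-point scheme. The Cauchy–Schwarz inequality

$$
\frac{(u-v)^2}{r+r'}\le\frac{u^2}{r}+\frac{v^2}{r'}\tag{3.2}
$$

gives

$$
0<A\le\Lambda,\qquad\Lambda:=\operatorname{diag}_K\Big(\frac{4p_K\sum_ih_{K,i}^{-2}+q_K}{w_K}\Big).\tag{3.3}
$$

Call a real polynomial $F(s)=\sum_{j\ge1}c_js^j$ *admissible* if $c_1=1$ and $F>0$ on $(0,1]$. The scheme associated with $F$ is

$$
\mathcal L^{(n)}:=\Lambda^{1/2}F\big(\Lambda^{-1/2}A\Lambda^{-1/2}\big)\Lambda^{1/2}=\sum_jc_jA(\Lambda^{-1}A)^{j-1}.\tag{3.4}
$$

It is self-adjoint and positive definite, and it couples only cells that are at most $\deg F$ steps apart. We use three choices of $F$.

- The choice $F_1(s)=s$ gives $\mathcal L^{(n)}=A$.
- For $\eta\ge1$, let
$$
F_\eta(s)=\sum_{j=1}^\eta\frac{4^j}{2j^2\binom{2j}j}s^j,\tag{3.5}
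$$
the Taylor polynomial of $\arcsin^2\sqrt s$. Then $f_\eta(\theta)=4F_\eta(\sin^2(\theta/2))$ is the unique cosine polynomial of degree $\eta$ equal to $\theta^2+O(\theta^{2\eta+2})$. It is therefore the symbol of the central $(2\eta+1)$-point formula. For $d=1$, (3.4) is a self-adjoint version of that formula on nonuniform grids.
- For $d\ge2$, let
$$
F_*(s)=s-c_*s^2,\qquad c_*=\max\Big\{\frac12,\,1-\frac2d\Big\},\qquad\text{so that}\quad\mathcal L^{(n)}=A-c_*A\Lambda^{-1}A.\tag{3.6}
$$

For $a\in(0,\infty)^d$ and $x\in\Omega$, put

$$
\omega_a(\theta)=|a|\,F\Big(\frac{\sum_ia_is_i}{|a|}\Big),\qquad a_i(x)=\frac{4p(x)\nu_i(x)^2}{w(x)}.
$$

**Theorem 3.2.1.** *For every grid field and every admissible $F$, the matrices (3.4) have the following properties.*

1. *$\lambda_{k_n}^{(n)}/\lambda_{k_n}\to1$ for every sequence $k_n=o(N)$.*
2. *$\{N^{-2/d}\mathcal L^{(n)}\}_n\sim_\lambda\omega(x,\theta):=V_\nu^{-2/d}\omega_{a(x)}(\theta)$, where $x\in\Omega$ has density $V_\nu^{-1}\prod_i\nu_i$.*
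3. *$N^{-2/d}\lambda_N^{(n)}\to\operatorname{ess\,sup}\omega$.*

*Proof.* The proof occupies Appendix A. ∎

For $d=1$, one block and $F=F_\eta$, this is the symbol of the finite difference matrices of [3], written in the physical variable.

### 3.3 The monotone rearrangement and the law of the cell widths

For $a\in(0,\infty)^d$ define

$$
g(a,t)=\frac{\pi^d\prod_i\sqrt{a_i}}{v_d\,t^{d/2}}\;\mathbb P\big(\omega_a(\theta)\le t\big)\quad(t>0),\qquad g(a,0)=1.
$$

This compares the number of lattice modes below $t$ with the number predicted by Weyl's law. Note that $g(\tau a,t)=g(a,t/\tau)$ for $\tau>0$.

**Lemma 3.3.1.** *The function $g$ is positive, bounded and continuous on $(0,\infty)^d\times[0,\infty)$.*

*Proof.* Substitute $\theta_i=2\xi_i\sqrt{t/a_i}$. Then $v_dg(a,t)$ is the volume of the set of $\xi\in\mathbb R^d$ for which $\theta\in[-\pi,\pi]^d$ and $\omega_a(\theta)\le t$. These sets are neighbourhoods of $0$. They all lie in one fixed ball, because $F(s)\ge s/C$ on $[0,1]$ and $|\sin(\theta_i/2)|\ge|\theta_i|/\pi$.

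The level sets of the nonconstant trigonometric polynomial $\omega_a$ are null. Moreover, $\omega_a(\theta)/t\to\sum_i\xi_i^2$ as $t\to0$, locally uniformly in $a$. Continuity follows by dominated convergence. ∎

Let $\mathcal P$ be the set of probability measures on $(0,\infty)^d$ under which $|a|$ is essentially bounded. For $\rho\in\mathcal P$ define

$$
g_\rho(t)=\int g(a,t)\,d\rho(a),\qquad T_\rho=\max_{[0,1]}F\cdot\operatorname*{ess\,sup}_\rho|a|,\qquad\mathcal E_F(\rho)=\max_{0\le t\le T_\rho}\big|g_\rho(t)^{-2/d}-1\big|.
$$

**Proposition 3.3.2.** *Let $\rho_\nu$ be the law of $a(x)$ when $x$ has law $\mu$. The symbol of Theorem 3.2.1 satisfies $\mathcal E(\omega)=\mathcal E_F(\rho_\nu)$.*

*Proof.* Write $\rho=\rho_\nu$. Since $\prod_i\nu_i=2^{-d}(w/p)^{d/2}\prod_i\sqrt{a_i}$, we have

$$
\phi(t):=\mathbb P\big(\omega\le V_\nu^{-2/d}t\big)=V_\nu^{-1}C_{\mathcal L}\,t^{d/2}g_\rho(t).
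$$

Each $\omega_a$ is continuous with range $[0,|a|\max F]$. So the continuous function $\phi$ increases strictly from $0$ to $1$ on $[0,T_\rho]$. At $y=\phi(t)$ we get $\tilde\omega(y)=V_\nu^{-2/d}t$ and $\zeta(y)=V_\nu^{-2/d}t\,g_\rho(t)^{2/d}$. Their ratio is $g_\rho(t)^{-2/d}$. ∎

The next proposition shows that every law in $\mathcal P$ can be approached by grids.

**Proposition 3.3.3.**

1. *If $\rho_j\to\rho$ weakly in $\mathcal P$ and $\limsup_jT_{\rho_j}\le T_\rho$, then $\mathcal E_F(\rho_j)\to\mathcal E_F(\rho)$.*
2. *For $\rho\in\mathcal P$ and $\varepsilon>0$ there is a grid field with $|\mathcal E_F(\rho_\nu)-\mathcal E_F(\rho)|<\varepsilon$ whose cells have, for large $n$, at most $2d\,3^{d-1}$ neighbours each. If $\Omega$ is an interval, one block suffices.*

*Proof.* (1) Weak convergence gives $\liminf_j T_{\rho_j}\ge T_\rho$, so $T_{\rho_j}\to T_\rho$. By tightness and Lemma 3.3.1, $g_{\rho_j}$ converges uniformly on bounded intervals to the positive continuous function $g_\rho$.

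(2) We approximate in three steps, and apply (1) to each.

First, $\rho$ is a weak limit of finitely supported probability measures carried by its support. So we may assume that $\rho$ has finite support. The coordinate $x_1$ has no atoms under $\mu$, hence $\rho$ is the law of $b(x_1)$ for a step function $b$.

Second, replace the jumps of $b$ by linear interpolation over short intervals. This does not increase $\max|b|$, so we may assume that $b$ is continuous. The functions

$$
\nu_i^\circ(x)=\tfrac12\sqrt{b_i(x_1)w(x)/p(x)}
$$

are then positive and continuous on $\overline\Omega$. For $d=1$ they already define a grid field.

Third, for $d\ge2$, cut $\Omega$ into small blocks by finitely many coordinate hyperplanes, including those that carry $\partial\Omega$. On each block let $\nu_i$ be the value of $\nu_i^\circ$ at the centre. As the blocks shrink, $a(x)\to b(x_1)$ uniformly. For small blocks and large $n$, the widths of neighbouring cells in any given direction have ratio less than $2$. Hence a cell has at most $3^{d-1}$ neighbours across each face. ∎

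To compute $g_\rho$ it is convenient to weight by the number of cells. Let $\hat\rho$ be the probability measure proportional to $\prod_i\sqrt{a_i}\,d\rho$. Let $H$ be the distribution function of $\omega_a(\theta)$ when $a$ has law $\hat\rho$. The definition of $g$ and the identity $g_\rho(0+)=1$ give

$$
g_\rho(t)=\frac{H(t)}{\gamma\,t^{d/2}},\qquad\gamma=\lim_{t\to0}\frac{H(t)}{t^{d/2}}.\tag{3.7}
$$

Every $\hat\rho\in\mathcal P$ with $\int\prod_ia_i^{-1/2}d\hat\rho<\infty$ arises in this way.

## 4 Application to the Laplacian on the unit square

The construction rests on a classical property of spheres, related to Archimedes' hat-box theorem.

**Lemma 4.1.** *Let $d\ge2$, and let $\rho_\circ$ be the law of $(u_1^2,\dots,u_d^2)$ for $u$ uniform on the unit sphere of $\mathbb R^d$. Then $\hat\rho_\circ$ is uniform on the simplex $\{|a|=1\}$. If $a$ has law $\hat\rho_\circ$, then $\sum_ia_is_i$ has density proportional to $(z(1-z))^{d/2-1}$ on $(0,1)$.*

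*Proof.* The law $\rho_\circ$ is the Dirichlet law with density proportional to $\prod_ia_i^{-1/2}$ on the simplex. This gives the first claim.

Let $Z$ be uniform on the unit sphere of $\mathbb C^d$. The vector $(|Z_i|^2)_i$ is uniform on the simplex. It is independent of the arguments of the $Z_i$, which are independent and uniform. So $\sum_ia_is_i$ has the law of $\sum_i(\operatorname{Im}Z_i)^2$. Writing $Z$ as a normalized Gaussian vector shows that this law is $\mathrm{Beta}(d/2,d/2)$. ∎

For $d=2$ this density is constant. With $F=F_1$, formula (3.7) gives $g_{\rho_\circ}=1$ on $[0,T_{\rho_\circ}]=[0,1]$. Hence

$$
\mathcal E_{F_1}(\rho_\circ)=0\qquad(d=2).\tag{4.1}
$$

The corresponding grids are explicit. Let $\mathcal L=-\Delta$ on $(0,1)^2$, and cut the square into $J$ vertical strips of equal width. In strip $j$ take

$$
(\nu_1,\nu_2)=(\cos\varphi_j,\sin\varphi_j),\qquad\varphi_j=\frac{(2j-1)\pi}{4J},
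$$

and use the five-point scheme.

The case $J=1$ is the uniform grid. There $\lambda_N^{(n)}/\lambda_N\to2/\pi$, so the limiting error exceeds $0.36$. For every $J$ we have $|a|=4$, and the law of $a/4$ tends to $\rho_\circ$ as $J\to\infty$. The functional $\mathcal E_F$ is invariant under scaling of $a$. Therefore Proposition 3.3.3 and Corollary 5.1.2 below yield

$$
\lim_{J\to\infty}\lim_{n\to\infty}\mathcal E_n=0.
$$

No single strip has the correct eigenvalue counting function, but the deviations cancel in the sum over the strips.

## 5 Theoretical results

### 5.1 The exact asymptotic error

The first theorem uses only the positivity of the $\lambda_k$ and (2.1). In particular, it is not restricted to Dirichlet conditions. It requires no regularity of $\tilde\omega$, and it allows outliers.

**Theorem 5.1.1.** *Let $\mathcal L^{(n)}$ be any matrices with real eigenvalues such that $\{N^{-2/d}\mathcal L^{(n)}\}_n\sim_\lambda\omega$. Put*

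$$
\mathcal E_{\rm low}=\sup_{k_n=o(N)}\limsup_{n\to\infty}\left|\frac{\lambda_{k_n}^{(n)}}{\lambda_{k_n}}-1\right|,\qquad\mathcal E_{\rm top}=\limsup_{n\to\infty}\left|\frac{\lambda_N^{(n)}}{\lambda_N}-1\right|.
$$

*Then (1.2) holds, and*

$$
\limsup_{n\to\infty}\mathcal E_n=\max\{\mathcal E(\omega),\ \mathcal E_{\rm low},\ \mathcal E_{\rm top}\}.\tag{5.1}
$$

*Proof.* At a continuity point $x$ of $\tilde\omega$, (2.1) and (3.1) give $\lambda^{(n)}_{\lceil xN\rceil}/\lambda_{\lceil xN\rceil}\to\tilde\omega(x)/\zeta(x)$. Such points are dense and $\tilde\omega$ is left-continuous. This proves (1.2), and with it the inequality "$\ge$" in (5.1).

For the converse, let $k_n$ attain $\mathcal E_n$. Pass to a subsequence along which $\mathcal E_n$ tends to its upper limit and $k_n/N\to x\in[0,1]$.

If $x=0$, the limit is at most $\mathcal E_{\rm low}$. If $0<x<1$, it is at most $\mathcal E(\omega)$, by (3.1) and the continuity of $\zeta$.

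If $x=1$, then $\lambda_{k_n}\sim\lambda_N$, and for each $y<1$ we eventually have $\lambda^{(n)}_{\lceil yN\rceil}\le\lambda_{k_n}^{(n)}\le\lambda_N^{(n)}$. Letting $n\to\infty$ and then $y\to1$, we see that all limit points of $\lambda_{k_n}^{(n)}/\lambda_{k_n}$ lie in $[1-\mathcal E(\omega),1+\mathcal E_{\rm top}]$. ∎

**Remark 1.** Convergence for each fixed $k$ does not control $\mathcal E_{\rm low}$. Take $\mathcal Lu=-u''$ on $(0,\pi)$, so that $\lambda_k=k^2$, and let $m=\lfloor\sqrt n\rfloor$ with $n\ge4$. Let $\mathcal L^{(n)}$ be the $n\times n$ diagonal matrix whose $k$-th entry is $4m^2$ for $m\le k\le2m$, and $k^2$ otherwise.

Each fixed eigenvalue is eventually exact, and $\tilde\omega(x)=\zeta(x)=x^2$. All scaled eigenvalues lie in the range $[0,1]$ of the symbol, so there are no outliers. Nevertheless $\mathcal E_n=3$. The equality statements of [3, Theorem 5.1.1] and of Theorem 3.2 in the arXiv version of [4] therefore need an additional hypothesis on $\mathcal E_{\rm low}$.

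**Corollary 5.1.2.** *For every grid field and every admissible $F$, the scheme (3.4) satisfies*

$$
\lim_{n\to\infty}\mathcal E_n=\mathcal E(\omega)=\mathcal E_F(\rho_\nu).
$$

*Proof.* By Theorem 3.2.1, $\mathcal E_{\rm low}=0$ and $\mathcal E_{\rm top}=|\tilde\omega(1-)/\zeta(1)-1|\le\mathcal E(\omega)$. Apply Theorem 5.1.1 and Proposition 3.3.2. ∎

### 5.2 The optimal error

For $d\ge2$ set

$$
E_d=\frac{2^{1-2/d}-1}{2^{1-2/d}+1}.
$$

**Theorem 5.2.1.** *For admissible $F$, let $\mathcal E^*(d,F)$ be the infimum of $\lim_n\mathcal E_n$ over all grid fields on $\Omega$. Then*

$$
\mathcal E^*(d,F)=\inf_{\rho\in\mathcal P}\mathcal E_F(\rho),\tag{5.2}
$$

*which does not depend on $\Omega,p,q,w$. Moreover:*

1. *$\mathcal E^*(1,F_\eta)=0$ for every $\eta\ge1$. On an interval, grid fields with one block suffice.*
2. *$\mathcal E^*(d,F_1)=E_d$ for $d=2,3,4$, and $\mathcal E^*(d,F_1)\ge E_d$ for $d\ge5$.*
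3. *$\mathcal E^*(d,F_*)=0$ for every $d\ge2$.*

We begin with the lower bounds. They depend only on the form of the symbol, so no treatment of boundaries or interfaces that preserves this form can avoid them.

Let $M_\eta=\mathbb E F_\eta(s_1)/F_\eta(1)$. This is a weighted mean of the first $\eta$ terms of the decreasing sequence $\mathbb E s_1^j=4^{-j}\binom{2j}j$, with the coefficients in (3.5) as weights. Hence $M_\eta$ decreases with $\eta$. Its first values are $M_1=1/2$ and $M_2=15/32$.

**Proposition 5.2.2.** *Let $\mathcal L^{(n)}$ be any matrices with real eigenvalues having the symbol of a central $(2d\eta+1)$-point scheme, that is,*

$$
\{N^{-2/d}\mathcal L^{(n)}\}_n\sim_\lambda\omega(y,\theta)=\sum_{i=1}^da_i(y)F_\eta(s_i),
$$

*where the $a_i\ge0$ are arbitrary measurable functions on a probability space. Then*

$$
\liminf_n\mathcal E_n\ge\frac{r-1}{r+1},\qquad r=\frac{d}{(d+2)M_\eta}.
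$$

*If $\eta=1$ and $d\ge2$, then also $\liminf_n\mathcal E_n\ge E_d$.*

*Proof.* By (1.2) it suffices to bound $E=\mathcal E(\omega)$, and we may assume $E<1$. Then

$$
T:=\operatorname{ess\,sup}\omega=F_\eta(1)\operatorname{ess\,sup}|a|\le(1+E)\zeta(1).
$$

The first bound follows from

$$
(1-E)\frac d{d+2}\zeta(1)\le\int_0^1\tilde\omega=M_\eta F_\eta(1)\,\mathbb E|a|\le M_\eta T.
$$

Now let $\eta=1$. For fixed $y$, the law of $\omega$ is symmetric about $|a(y)|/2$, which is almost surely at most $T/2$. So $\tilde\omega(1/2)\le T/2$, and

$$
(1-E)2^{-2/d}\zeta(1)\le\tfrac12(1+E)\zeta(1).
$$

This is equivalent to $E\ge E_d$. ∎

Items 1 and 3 of the theorem rely on a mixture of scales. It is obtained from a known fact: a positive nonincreasing kernel has a nonnegative resolvent of the first kind [10, Chapter 5]. We include the short argument. For tridiagonal matrices, mixtures of arcsine laws are familiar from the theory of orthogonal polynomials [11].

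**Lemma 5.2.3.** *Let $\rho\in\mathcal P$. Suppose that $t^{d/2}g_\rho(t)$ is a convex function of $t^{d/2}$ for $0\le t\le T_\rho$. Then $\mathcal E_F(\rho')=0$ for some $\rho'\in\mathcal P$.*

*Proof.* Put $T=T_\rho$. The function $t^{d/2}g_\rho(t)$ is continuous, and it is constant for $t\ge T$. So

$$
t^{d/2}g_\rho(t)=\int_0^t\Psi(\tau)\,d(\tau^{d/2})\qquad(t\ge0),
$$

where $\Psi$ is nondecreasing on $(0,T)$ and zero on $[T,\infty)$. Since $g_\rho(0)=1$, we have $\Psi(0+)=1$. Thus $\kappa(u)=\Psi(Te^{-u})$, $u>0$, is nonincreasing, integrable near $0$, and tends to $1$ at infinity.

We claim that there is a probability measure $\chi$ on $[0,\infty)$ such that

$$
\int_{[0,u)}\kappa(u-v)\,d\chi(v)=1\qquad\text{for a.e. }u>0.\tag{5.3}
$$

For $h>0$, let $\kappa_j$ be the mean of $\kappa$ on $(jh,(j+1)h)$, and let $\kappa^h$ be the corresponding step function. Define $\chi_0,\chi_1,\dots$ by $\sum_{i\le j}\chi_i\kappa_{j-i}=1$ for $j\ge0$. Then $\chi_0>0$, and subtracting consecutive equations gives

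$$
\kappa_0\chi_{j+1}=\sum_{i\le j}\chi_i(\kappa_{j-i}-\kappa_{j+1-i}).
$$

By induction all $\chi_j\ge0$. Also $\sum_j\chi_j\le1$, because $\kappa\ge1$. The measure $\chi^h=\sum_j\chi_j\delta_{jh}$ satisfies $\kappa^h*\chi^h=1$ almost everywhere.

Let $\chi$ be a vague limit point of $\chi^h$ as $h\to0$. For every $z>0$ we have $\kappa^h\to\kappa$ in $L^1(e^{-zu}du)$. Taking Laplace transforms and passing to the limit,

$$
\Big(z\int_0^\infty e^{-zu}\kappa(u)\,du\Big)\int e^{-zv}d\chi(v)=1\qquad(z>0).
$$

Uniqueness of Laplace transforms gives (5.3). Letting $z\to0$ shows that $\chi$ has mass one.

Let $\rho'$ be the law of $e^{-v}a$, where $a$ and $v$ are independent with laws $\rho$ and $\chi$. Then $T_{\rho'}\le T$ and $g_{\rho'}(t)=\int g_\rho(e^vt)\,d\chi(v)$. For $t\le T$, (5.3) gives

$$
t^{d/2}g_{\rho'}(t)=\int_0^t\Big(\int\Psi(e^v\tau)\,d\chi(v)\Big)d(\tau^{d/2})=t^{d/2}.\qquad∎
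$$

*Proof of Theorem 5.2.1.* Identity (5.2) and the statement about one block follow from Corollary 5.1.2 and Proposition 3.3.3.

*Item 1.* Let $f(\varphi)=F_\eta(\sin^2\varphi)$, which increases strictly on $[0,\pi/2]$. We have

$$
(\sin^{2j}\varphi)''=2j(2j-1)\sin^{2j-2}\varphi-4j^2\sin^{2j}\varphi,
$$

and the coefficients in (3.5) satisfy $(2j+2)(2j+1)c_{j+1}=4j^2c_j$ for $j<\eta$. The sum for $f''$ therefore telescopes to

$$
f''=2-4\eta^2c_\eta\sin^{2\eta}\varphi .
$$

In particular $f'''\le0$. The function $2ff''-f'^2$ vanishes at $0$ and has derivative $2ff'''\le0$. Hence $(\sqrt f)''=(2ff''-f'^2)/(4f^{3/2})\le0$.

For $\rho=\delta_1$ we have $H(t)=\frac2\pi(\sqrt f)^{-1}(\sqrt t)$, where $(\sqrt f)^{-1}$ is the inverse function. This is a convex function of $\sqrt t$. Now apply (3.7) and Lemma 5.2.3.

*Item 2.* The lower bound is in Proposition 5.2.2, and the case $d=2$ is (4.1). Let $d\in\{3,4\}$. Let $\hat\rho$ be the law of

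$$
a=\tfrac1d\,(2u,\ 2(1-u),\ 1,\dots,1),\qquad u\text{ uniform on }(0,1).
$$

Then $\prod_ia_i^{-1/2}$ is integrable, so $\hat\rho$ comes from some $\rho\in\mathcal P$, and $T_\rho=1$. By Lemma 4.1, $U=us_1+(1-u)s_2$ is uniform on $(0,1)$. We have $\omega_a=(2U+Y)/d$ with $Y=s_3+\dots+s_d$, and so

$$
H'(t)=\tfrac d2\,\mathbb P(dt-2\le Y\le dt).
$$

We claim that

$$
t^{d/2}\le H(t)\le R\,t^{d/2}\quad(0\le t\le1),\qquad R:=2^{d/2-1}.\tag{5.4}
$$

The density $H'$ is symmetric about $1/2$. Since $d\le4$, it equals $\frac d2\mathbb P(Y\le dt)$ on $[0,1/2]$, and $H'(1/2)=d/2$. Thus $H$ is concave on $[1/2,1]$. At $t=1/2$ it has the same value and slope as the convex function $Rt^{d/2}$, which proves the upper bound on $[1/2,1]$. The lower bound holds there because $H(t)-t^{d/2}$ is concave and nonnegative at both endpoints.

If $d=3$, then $H'=3/2$ on $[1/3,1/2]$ and $H(1/3)=1/4$, so the same argument covers $[1/3,1]$. On $(0,1/3]$ we have $H'(t)=\frac3\pi\arcsin\sqrt{3t}$. Hence $H(t)/t^{3/2}$ increases there from $\gamma=2\sqrt3/\pi>1$ to $3\sqrt3/4<\sqrt2$.

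If $d=4$ and $t\le1/2$, then

$$
H(t)=2\int_0^t\mathbb P(Y\le4y)\,dy=2\,\mathbb E(t-Y/4)_+.
$$

The inequality $\sin^2\varphi\le\varphi^2$ gives $\mathbb P(Y\le4y)\ge4y/\pi$ for $y\le1/2$, with asymptotic equality as $y\to0$. So $H(t)\ge4t^2/\pi$ and $\gamma=4/\pi$. Moreover, $Y/4$ has the law of $\mathbb E(U/2\mid s_1,s_2)$. By Jensen's inequality, $H(t)\le2\,\mathbb E(t-U/2)_+=2t^2$. This proves (5.4).

By (3.7) and (5.4), $1/\gamma\le g_\rho\le R/\gamma$ on $[0,1]$, while $g_\rho(t)=t^{-d/2}/\gamma$ for $t\ge1$. It remains to centre the relative error, which we do by adding a region of very coarse cells. Put

$$
\beta=(1+E_d)^{-d/2},\qquad\alpha=\beta\gamma,\qquad\text{and note that}\quad R\beta=(1-E_d)^{-d/2}.
$$

These constants have the following values.

| $d$ | $\gamma$ | $\alpha$ | $R/\gamma$ | $R\beta$ |
|---|---|---|---|---|
| 3 | $1.102\ldots$ | $0.936\ldots$ | $1.282\ldots$ | $1.201\ldots$ |
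| 4 | $1.273\ldots$ | $0.927\ldots$ | $1.570\ldots$ | $1.457\ldots$ |

In both cases $0<\alpha<1$ and $\alpha+(1-\alpha)R/\gamma<1.06<R\beta$.

For $0<\delta<1$, let $\rho_\delta$ be the mixture of $\rho$, with weight $\alpha$, and of its image under $a\mapsto\delta a$, with weight $1-\alpha$. Then $T_{\rho_\delta}=1$ and

$$
g_{\rho_\delta}(t)=\alpha g_\rho(t)+(1-\alpha)g_\rho(t/\delta)\ \ge\ \beta\qquad(0\le t\le1).
$$

Let $\delta\to0$. Uniformly on $[\sqrt\delta,1]$ we have $g_{\rho_\delta}\le R\beta+o(1)$. Uniformly on $[0,\sqrt\delta]$ we have $g_{\rho_\delta}\le\alpha+(1-\alpha)R/\gamma+o(1)$, which is eventually less than $R\beta$. Therefore

$$
1-E_d-o(1)\le g_{\rho_\delta}^{-2/d}\le1+E_d\quad\text{on }[0,1],
$$

and $\mathcal E^*(d,F_1)\le E_d$.

*Item 3.* Write $c=c_*$ and take $\rho=\rho_\circ$. Since $1/2\le c<1$, we have $T_\rho=F_*(1/(2c))=1/(4c)$. By Lemma 4.1 and the change of variable $t=z(1-cz)$, the derivative of $H$ with respect to $t^{d/2}$ is a constant multiple of

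$$
\sum_{z\in(0,1):\,F_*(z)=t}\psi(z),\qquad\psi(z)=\Big(\frac{1-z}{1-cz}\Big)^{d/2-1}\frac1{|1-2cz|}.
$$

We show that this sum is nondecreasing for $t\in(0,T_\rho)$.

The root $z<1/(2c)$ increases with $t$. The condition $c\ge1-2/d$ means that $(d/2-1)(1-c)\le c$. On this branch, therefore,

$$
(\log\psi)'=\frac{2c}{1-2cz}-\frac{(d/2-1)(1-c)}{(1-z)(1-cz)}\ \ge\ \frac{c\,(1-2z+2cz^2)}{(1-2cz)(1-z)(1-cz)}\ \ge\ 0,
$$

because $1-2z+2cz^2\ge(1-z)^2$.

A second root $z\in(1/(2c),1)$ is present exactly when $t>1-c$, and it decreases with $t$. Both factors of $\psi$ are positive and nonincreasing in $z$ on that interval. So the second contribution, extended by zero for $t\le1-c$, is also nondecreasing in $t$.

Thus $H$ is a convex function of $t^{d/2}$ for $0\le t\le T_\rho$, and Lemma 5.2.3 applies. ∎

**Corollary 5.2.4.** *Among schemes with a central $(2d\eta+1)$-point symbol, the limiting maximum relative error can be made arbitrarily small if and only if $d=1$ or $(d,\eta)=(2,1)$. In all other cases it is at least $1/31$.*

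*Proof.* Sufficiency follows from items 1 and 2 of Theorem 5.2.1. For necessity, apply Proposition 5.2.2. There $r\ge16/15$ if $d=2$ and $\eta\ge2$, and $r\ge6/5$ if $d\ge3$. ∎

**Remark 2.** According to [3, Corollary 5.1.4], at fixed order $\mathcal E(\omega)>0$ for each individual diffeomorphism. Item 1 shows that, for the finite difference symbols of [3], the infimum over all diffeomorphisms is nevertheless zero.

### 5.3 Further generalizations

The optimal error is attained in the limit by a single sequence of grids, and on general domains.

**Theorem 5.3.1.** *Let $\Omega$ be any bounded open set whose boundary has measure zero. Let $p,q,w$ be as in Section 2, and let $F$ be admissible. There is a sequence of block-Cartesian grids on polyboxes $\Omega_m\subset\Omega$, with mesh size tending to zero and at most $2d\,3^{d-1}$ neighbours per cell, whose $N_m\times N_m$ matrices (3.4) satisfy*

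$$
\lim_{m\to\infty}\ \max_{1\le k\le N_m}\left|\frac{\lambda_k(\mathcal L^{(m)})}{\lambda_k(\Omega)}-1\right|=\mathcal E^*(d,F).
$$

*Proof.* Let $\Omega_m$ be the interior of the union of the closed dyadic cubes of side $2^{-m}$ contained in $\Omega$. These sets increase and exhaust $\Omega$. By the min–max principle, $\lambda_k(\Omega_m)\downarrow\lambda_k(\Omega)$ for each $k$.

Given $\varepsilon>0$, (2.1) provides $m_0$ and $k_0$ such that $\lambda_k(\Omega_{m_0})\le(1+\varepsilon)\lambda_k(\Omega)$ for all $k\ge k_0$. By monotonicity the same holds for every $m\ge m_0$. It follows that

$$
\sup_k|\lambda_k(\Omega_m)/\lambda_k(\Omega)-1|\to0.
$$

On $\Omega_m$, use (5.2) and Proposition 3.3.3 to choose a grid field with the stated bound on neighbours and with $\mathcal E_F(\rho_\nu)$ within $1/m$ of $\mathcal E^*(d,F)$. By Corollary 5.1.2, at a sufficiently high level the mesh size is below $1/m$ and the error on $\Omega_m$ is within $2/m$ of $\mathcal E^*(d,F)$. ∎

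## 6 Conclusions

For the schemes (3.4), the symbol determines the limit of the maximum relative error, so the necessary condition of [3] is also sufficient for them. An increasing order is not needed to make this error tend to zero. Suitable grids do it with the standard stencils for $d\le2$, and with a stencil of radius two in every dimension. The number of nonzero entries per row stays bounded.

As in [3], the criterion concerns ordered eigenvalues. We make no claim that the high discrete eigenvectors approximate eigenfunctions. We have not obtained a rate of convergence in Theorem 5.3.1, nor the exact value of $\mathcal E^*(d,F_1)$ for $d\ge5$.

## Appendix A. Proofs of Subsection 3.2

We prove Theorem 3.2.1. Step 2 adapts the usual compactness argument for finite volumes [8], and Step 5 is an approximation argument of the kind used in [9]. Constants may depend on $F$, on the coefficients and on the grid field, but not on $n$ or $\varepsilon$.

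**Step 1: comparison with $A$.** Admissibility gives $s/(1+Cs)\le F(s)\le s+Cs^2$ on $[0,1]$. By (3.3), the spectrum of $\Lambda^{-1/2}A\Lambda^{-1/2}$ lies in $(0,1]$. Hence

$$
(A^{-1}+C\Lambda^{-1})^{-1}\le\mathcal L^{(n)}\le A+CA\Lambda^{-1}A.
$$

Since $\Lambda^{-1}\le Cn^{-2}I$, the min–max principle yields

$$
\frac{\lambda_k(A)}{1+Cn^{-2}\lambda_k(A)}\le\lambda_k^{(n)}\le\lambda_k(A)\big(1+Cn^{-2}\lambda_k(A)\big).\tag{A.1}
$$

**Step 2: $\lambda_k(A)\to\lambda_k$ for fixed $k$.** Let $\varphi\in C_c^\infty(\Omega)$ and $u_K=\varphi(x_K)$. In $\mathfrak a_n(u)$, the faces inside the blocks and the potential term form Riemann sums for $\mathfrak a(\varphi)$. The boundary terms vanish for large $n$. The faces between blocks have bounded total measure, and on them $(u_K-u_{K'})^2\le Cn^{-2}$ and $r_{K,\sigma}\ge1/(Cn)$. So they contribute $O(1/n)$.

Thus $\mathfrak a_n(u)\to\mathfrak a(\varphi)$ and $\sum_K|K|w_Ku_K^2\to\int w\varphi^2$. Applying this on $k$-dimensional subspaces of $C_c^\infty(\Omega)$ gives $\limsup_n\lambda_k(A)\le\lambda_k$.

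For the converse, let $u^n$ be vectors of bounded norm and bounded energy. View them as piecewise constant functions that vanish outside $\Omega$. On almost every line parallel to the $i$-th axis, let $v_i^n$ be the continuous piecewise linear interpolant that equals $u_K^n$ at the midpoint of the segment cut by each cell $K$, and that vanishes outside $\Omega$. Integrating along these lines, and using the uniform continuity of $p$ and $q$, we get

$$
\mathfrak a_n(u^n)=(1+o(1))\sum_i\int_\Omega p|\partial_iv_i^n|^2+\int_\Omega q|u^n|^2+o(1),\qquad\|v_i^n-u^n\|_2\le\frac Cn\|\partial_iv_i^n\|_2 .
$$

In particular, $\|u^n(\cdot+\tau e_i)-u^n\|_2\le C(|\tau|+1/n)$. By the Kolmogorov–Riesz theorem, a subsequence converges in $L^2(\mathbb R^d)$ to some $u$. Along it, $\partial_iv_i^n\rightharpoonup\partial_iu$ weakly in $L^2(\mathbb R^d)$. So $u\in H^1(\mathbb R^d)$, $u=0$ almost everywhere outside $\Omega$, and $\mathfrak a(u)\le\liminf\mathfrak a_n(u^n)$ along the subsequence.

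Every point outside the polybox $\Omega$ lies in a closed box disjoint from $\Omega$. Hence $u$ has value zero at each of its Lebesgue points outside $\Omega$. Quasi-every point is a Lebesgue point of an $H^1$ function, and an $H^1(\mathbb R^d)$ function that vanishes quasi-everywhere outside $\Omega$ belongs to $H^1_0(\Omega)$ [1, Theorems 6.2.1 and 9.1.3]. So $u\in H^1_0(\Omega)$. For $d=1$ this is immediate from continuity.

Apply this to the first $k$ orthonormal eigenvectors of $A$, along a subsequence realizing $\liminf_n\lambda_k(A)$. The limits are orthonormal in $L^2(\Omega,w\,dx)$. Every unit vector in their span has energy at most $\liminf_n\lambda_k(A)$. Hence $\lambda_k\le\liminf_n\lambda_k(A)$.

**Step 3: bracketing.** Fix a small $\varepsilon>0$. Cut the blocks into finitely many boxes $B$ on each of which $p$, $w$ and the $\nu_i$ vary by a factor at most $1+\varepsilon$. Let $x_B$ be the centre of $B$, and let $\ell_{B,i}$ be its side lengths. Group the cells according to the box that contains their centre, taking the boxes half-open.

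For large $n$, the group of $B$ is an array of $n_{B,1}\times\dots\times n_{B,d}$ cells, where

$$
n_{B,i}=(1+O(\varepsilon))\,n\,\nu_i(x_B)\ell_{B,i},\qquad\prod_in_{B,i}\sim n^d\int_B\prod_i\nu_i .
$$

Let $D_m^-$ and $D_m^+$ be the $m\times m$ matrices $\operatorname{tridiag}(-1,2,-1)$ with the first and last diagonal entries replaced by $1$ and by $3$, respectively. Let $A_B^\pm$ be the Kronecker sum over $i$ of the matrices $\frac14n^2a_i(x_B)D^\pm_{n_{B,i}}$. The eigenvalues of $A_B^\pm$ are

$$
n^2\sum_ia_i(x_B)\sin^2\frac{\pi j_i}{2n_{B,i}},\tag{A.2}
$$

with $0\le j_i<n_{B,i}$ for $A_B^-$, and $1\le j_i\le n_{B,i}$ for $A_B^+$.

Deleting the faces between groups, the boundary faces and the potential lowers $\mathfrak a_n$. Applying (3.2) to the faces between groups raises it. Both operations decouple the groups. Within a group, all weights of the two resulting gradient forms and of the inner product agree with their frozen values up to a factor $1+O(\varepsilon)$. Therefore, for large $n$ and all $k$,

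$$
(1-C\varepsilon)\,\lambda_k\Big(\bigoplus_BA_B^-\Big)\le\lambda_k(A)\le(1+C\varepsilon)\,\lambda_k\Big(\bigoplus_BA_B^+\Big)+C.\tag{A.3}
$$

**Step 4: proof of item 1.** Let $t_n\to\infty$ with $t_n=o(n^2)$. An eigenvalue (A.2) of size $O(t_n)$ has $j_i/n_{B,i}=o(1)$. For such indices it equals

$$
(1+O(\varepsilon))\,\frac{p(x_B)}{w(x_B)}\sum_i\Big(\frac{\pi j_i}{\ell_{B,i}}\Big)^2 .
$$

Counting lattice points in an ellipsoid, we find that for large $n$ each of $A_B^\pm$ has

$$
(1+O(\varepsilon))\,\frac{v_d|B|}{(2\pi)^d}\Big(\frac{w(x_B)}{p(x_B)}\,t_n\Big)^{d/2}
$$

eigenvalues not exceeding $t_n$. Sum over $B$, use (A.3), and let $\varepsilon\to0$. This gives $\#\{k:\lambda_k(A)\le t_n\}\sim C_{\mathcal L}t_n^{d/2}$.

If $k_n\to\infty$ and $k_n=o(N)$, apply this with $t_n=(1\pm\delta)(k_n/C_{\mathcal L})^{2/d}$ for arbitrary $\delta\in(0,1)$. By (2.1) we obtain $\lambda_{k_n}(A)\sim\lambda_{k_n}$.

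Every subsequence of indices has a further subsequence that is constant or tends to infinity. Together with Step 2, this gives $\lambda_{k_n}(A)\sim\lambda_{k_n}=o(n^2)$ for every sequence $k_n=o(N)$. Item 1 now follows from (A.1).

**Step 5: proof of item 2.** Conjugate by $\operatorname{diag}(\sqrt{|K|w_K})$, so that $A$ becomes a symmetric matrix. Put

$$
X=n^{-2}\bigoplus_BA_B^-,\qquad\Lambda_0=\bigoplus_B|a(x_B)|I.
$$

All but $O(n^{d-1})$ cells lie in the interior of their group. The entries of $n^{-2}A-X$ indexed by two such cells are $O(\varepsilon)$, and at most $2d+1$ of them in each row are nonzero. So $n^{-2}A-X$ is the sum of a symmetric matrix of rank $O(n^{d-1})$ and one of norm $O(\varepsilon)$. Also $\|n^2\Lambda^{-1}-\Lambda_0^{-1}\|=O(\varepsilon)$, and $\|X\|$ and $\|\Lambda_0^{-1}\|$ are bounded.

By the polynomial expression in (3.4), the matrix

$$
n^{-2}\mathcal L^{(n)}-\Lambda_0F(\Lambda_0^{-1}X)
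$$

is also the sum of a symmetric matrix of rank $O(n^{d-1})=o(N)$ and one of norm $O(\varepsilon)$.

By (A.2), the eigenvalues of $\Lambda_0F(\Lambda_0^{-1}X)$ are the samples of $\omega_{a(x_B)}$ at the points $\theta_i=\pi j_i/n_{B,i}$. Their empirical law tends to the mixture of the laws of $\omega_{a(x_B)}(\theta)$ with weights $V_\nu^{-1}\int_B\prod_i\nu_i$.

A symmetric perturbation of rank $o(N)$ changes the counting function by $o(N)$. One of norm $O(\varepsilon)$ moves each eigenvalue by $O(\varepsilon)$. Let $n\to\infty$ and then $\varepsilon\to0$, and recall that $N\sim V_\nu n^d$. This proves item 2.

**Step 6: proof of item 3.** By (3.3) and (3.4), $\mathcal L^{(n)}\le(\max_{[0,1]}F)\,\Lambda$. Hence

$$
\limsup_nn^{-2}\lambda_N^{(n)}\le\max_{[0,1]}F\cdot\sup_x|a(x)|=\operatorname{ess\,sup}\omega_{a(x)}(\theta).
$$

The matching lower bound for the lower limit follows from item 2. ∎

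## References

[1] D. R. Adams, L. I. Hedberg, *Function Spaces and Potential Theory*. Springer (1996).

[2] G. Barbarino, S.-E. Ekström, C. Garoni, D. Meadon, S. Serra-Capizzano, P. Vassalos, *From asymptotic distribution and vague convergence to uniform convergence, with numerical applications*. arXiv:2309.03662.

[3] D. Bianchi, *Analysis of the spectral symbol function for spectral approximation of a differential operator*. arXiv:1908.05788.

[4] D. Bianchi, *Analysis of the spectral symbol associated to discretization schemes of linear self-adjoint differential operators*. Calcolo 58 (2021); arXiv:2004.10058.

[5] L. Borcea, V. Druskin, *Optimal finite difference grids for direct and inverse Sturm–Liouville problems*. Inverse Problems 18 (2002): 979–1001.

[6] L. Borcea, V. Druskin, L. Knizhnerman, *On the continuum limit of a discrete inverse spectral problem on optimal finite difference grids*. Comm. Pure Appl. Math. 58 (2005): 1231–1279.

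[7] R. Courant, D. Hilbert, *Methods of Mathematical Physics*, Vol. I. Interscience (1953).

[8] R. Eymard, T. Gallouët, R. Herbin, *Finite volume methods*. Handbook of Numerical Analysis, Vol. 7, North-Holland (2000): 713–1020.

[9] C. Garoni, S. Serra-Capizzano, *Generalized Locally Toeplitz Sequences: Theory and Applications*, Vol. I. Springer (2017).

[10] G. Gripenberg, S.-O. Londen, O. Staffans, *Volterra Integral and Functional Equations*. Cambridge University Press (1990).

[11] A. B. J. Kuijlaars, W. Van Assche, *The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients*. J. Approx. Theory 99 (1999): 167–197.

[12] N. Lamsahel, A. El Akri, A. Ratnani, *IGA Laplace eigenfrequencies distributions and estimations: impact of reparametrization on eigenfrequency behavior*. arXiv:2510.12632.

[13] C. Manni, E. Sande, H. Speleers, *Application of optimal spline subspaces for the removal of spurious outliers in isogeometric discretizations*. Comput. Methods Appl. Mech. Engrg. 389 (2022); arXiv:2106.03710.
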